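\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathcal E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathrm T}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\hess}{\operatorname{Hess}}

\begin{document}

\begin{center}
{\Large\bf Optimization on Affine-Transversal Hilbert Submanifolds:\\
A Short Proof by Straightening the Constraint}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Abstract:}
Song, Xue, Yuan, and Yue equipped the intersection of a Hilbert submanifold and a
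transversal affine subspace with an implicit $C^2$ retraction, whose radius and
derivative bounds are uniform on bounded sets, and with a Riemannian metric in
which the gradient is explicit. They deduced the convergence of feasible
line-search and trust-region methods. We give a short, self-contained proof of
these results for the same retraction, metric, and algorithms. The idea is to
reparametrize the retraction of the ambient manifold so that the constraint
becomes exactly affine in the tangent variable. The implicit retraction is then
the restriction of this map to a linear subspace, and its properties follow from
one contraction and one chain-rule identity. The argument also gives a larger
radius, full rather than radial second-derivative bounds, and a better angle
estimate.

\smallskip
\noindent\textbf{Keywords:} Riemannian optimization, Hilbert manifolds,
affine-transversal submanifolds, implicit retraction, projection-induced metric

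\smallskip
\noindent\textbf{AMS subject classifications:} 65K10, 58B20, 90C48, 58C15.

\noindent\rule{\textwidth}{0.4pt}

\section{Introduction}

\subsection{Model}

The problem studied in this paper is
\begin{equation}\label{eq:model}
 \min_{x\in\M^B}J(x),\qquad \M^B:=\{x\in\M\mid Bx=c\}\neq\emptyset .
\end{equation}
Here $\M$ is a $C^2$ embedded submanifold of a real Hilbert space $\E$, the map
$B$ is a bounded linear operator from $\E$ onto a Hilbert space $\Y\ne\{0\}$, and
$c\in\Y$. The functional $J\in C^2(\E)$ is bounded below and has bounded sublevel
sets, and $\grad J$ and $\hess J$ are bounded on bounded sets. We write $J^B$ for
the restriction of $J$ to $\M^B$.

\subsection{Applications}

A typical instance is the inextensible elastic rod. There $x$ is the unit tangent
field of the centerline, and $Bx=c$ fixes the vector between the two ends. Since
an infeasible point is not an admissible rod, one wants algorithms that never
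leave $\M^B$. The hypotheses used below are verified for this model in
\cite{PartII}, and further examples are listed in \cite{PartI}.

\subsection{Related Works}\label{sec:related}

The theory of \eqref{eq:model} reproved here is due to Song, Xue, Yuan, and Yue
\cite{PartI}, and theirs is the only earlier proof known to us. In Euclidean
spaces, retractions defined by a transversal correction were studied by Absil and
Malick \cite{AM}, and retractions on intersections of manifolds were obtained from
alternating projections by Chen, He, and Huang \cite{CHH}. Goyens and Feppon
\cite{GF} construct, in finite dimensions, ambient metrics that make a prescribed
oblique projection orthogonal and lead to explicit gradients.

Our tools are classical. The change of variables in Section~\ref{sec:geometry} is
the local normal form of a submersion, and it is inverted by the contraction
argument from the usual proof of the inverse function theorem
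\cite[Ch.~I]{Lang}. The operator $W_x$ in Section~\ref{sec:metric} is Kaplansky's
device for replacing an idempotent by a self-adjoint one \cite{Kaplansky}; see
also \cite[\S4.6]{Blackadar}. The descent arguments in Sections~\ref{sec:ls}
and~\ref{sec:tr} are standard \cite{AMS,BAC,Steihaug}, and are written out so that
no convergence theorem has to be quoted. Our contribution is to show that these
tools remove most of the analysis of the implicit retraction.

\subsection{Motivation}

Let $R_x$ be a retraction of $\M$ and $P_x$ a possibly oblique projection onto
$\T_x\M$. The retraction of $\M^B$ introduced in \cite{PartI} is
$R_x^B(v)=R_x(v-P_xB^*\delta)$, where $\delta=\delta_x(v)\in\Y$ solves
\begin{equation}\label{eq:implicit}
 BR_x(v-P_xB^*\delta)=c .
\end{equation}
The main result of \cite{PartI}, which is spread over several theorems there, can
be summarized as follows. \emph{On every bounded subset of $\M^B$, the maps
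$R_x^B$ are $C^2$ retractions on balls of a common radius, and $R_x^B$ and
$J\circ R_x^B$ obey uniform second-order bounds. Consequently, the gradient tends
to zero along the line-search iterates and along a subsequence of the trust-region
iterates, also when the steps are computed from the explicit projection-induced
gradient.}

The original proof treats \eqref{eq:implicit} five times. It applies the implicit
function theorem at each point, matches Taylor coefficients at the origin, sets up
a contraction to obtain a uniform radius, returns to the proof of the implicit
function theorem for regularity on that radius, and differentiates twice along
rays to obtain bounds. We replace these five steps by one lemma in which the
unknown $\delta$ does not appear.

\subsection{Roadmap}

First, we perturb the identity of $\T_x\M$ to an explicit map $\Phi$ satisfying
$B\Phi(u)=BR_x(u)-c$. Then $\Psi_x=R_x\circ\Phi^{-1}$ is a retraction of $\M$ with
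\[
 B\Psi_x(w)=c+Bw .
\]
Thus $\Psi_x^{-1}$ is a submanifold chart for $\M^B$, and the restriction of
$\Psi_x$ to $\ker B$ turns out to be $R_x^B$. Differentiating
$R_x=\Psi_x\circ\Phi$ twice gives one formula that contains both the second
derivative at the origin and the uniform bound.

Second, the chain rule carries these two facts over to the objective. Third, we
exhibit the projection-induced metric as the restriction of an explicit inner
product on $\E$, which makes its positivity and continuity evident. Last, we
deduce the convergence of the two algorithms.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the hypotheses. Section~\ref{sec:geometry} contains
the main argument. Sections~\ref{sec:derivatives} and~\ref{sec:metric} treat the
lifted objective and the metric, and Sections~\ref{sec:ls} and~\ref{sec:tr} treat
the algorithms.

\subsection{Remark}

No result of \cite{PartI} is used. Every statement labeled as a theorem there is
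recovered, according to the following table.

\begin{center}
\begin{tabular}{ll}
\toprule
In \cite{PartI} & Here\\
\midrule
Corollary 3.1, Lemma 3.1, Theorems 3.1 and 5.1--5.3 & Theorem~\ref{thm:retraction}\\
Theorems 4.1, 5.4, and 5.5, Proposition 5.2 & Theorem~\ref{thm:pullback}\\
Proposition 6.1, Corollary 6.1 & Theorem~\ref{thm:metric}\\
Lemma 7.1, Theorem 7.1 & Theorem~\ref{thm:ls}\\
Cauchy decrease of the inner solver (Section 8.1) & Proposition~\ref{prop:cg}\\
Theorem 8.1 & Theorem~\ref{thm:tr}\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Projections and retractions.}
Tangent spaces are closed subspaces of $\E$ and carry its inner product
$(\cdot,\cdot)$. The letter $I$ denotes an identity or inclusion map. For each
$x\in\M$ we are given a bounded idempotent operator $P_x$ on $\E$ with range
$\T_x\M$, and a $C^2$ map $R_x:\T_x\M\to\M$ with $R_x(0)=x$ and $DR_x(0)=I$. We put
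$\ell_x:=D^2R_x(0)$ and $L_x:=BP_xB^*$.

\begin{assumption}\label{as:inv}
The operator $L_x$ has a bounded inverse at each $x\in\M^B$.
\end{assumption}

\begin{assumption}\label{as:unif}
Each bounded set $X\subset\M^B$ admits constants $K_P,K_L,K_2,\sigma>0$ with
\begin{equation}\label{eq:bounds}
 \|P_x\|\le K_P,\quad \|L_x^{-1}\|\le K_L,\quad \|D^2R_x(u)\|\le K_2
 \qquad(x\in X,\ u\in\T_x\M,\ \|u\|\le\sigma).
\end{equation}
\end{assumption}

Both follow from Assumptions 5.1--5.3 of \cite{PartI}: the first and third bounds
are assumed there, and the uniform coercivity of $L_x$ assumed there bounds
$L_x^{-1}$ by the Lax--Milgram theorem.

In Sections~\ref{sec:geometry}--\ref{sec:metric} we impose
Assumption~\ref{as:inv}, and $X$ is any nonempty bounded subset of $\M^B$ on which
\eqref{eq:bounds} holds. A singleton always qualifies, because $D^2R_x$ is
continuous. Hence all pointwise conclusions need only Assumption~\ref{as:inv}. We
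set
\begin{equation}\label{eq:constants}
 q:=K_PK_L\|B\|^2,\qquad
 \epsilon:=\min\Bigl\{\sigma,\frac1{2qK_2}\Bigr\},\qquad
 \beta_D:=4(1+3q)K_2,\qquad K_B:=(1+q)K_P .
\end{equation}
Note that $q\ge\|L_x\|\|L_x^{-1}\|\ge1$, and that $K_B\ge1$ since $P_x\ne0$.

\medskip
\noindent\textbf{The correction operator.}
For $x\in X$, the operator $Q_x:=P_xB^*L_x^{-1}B$ satisfies
\begin{equation}\label{eq:Q}
 BQ_x=B,\qquad Q_x\E\subset\T_x\M,\qquad Q_x|_{\ker B}=0,\qquad \|Q_x\|\le q .
\end{equation}
Put $\Lambda_x:=I-Q_x$ and $\T_x:=\T_x\M\cap\ker B$. By \eqref{eq:Q}, the operator
\[
 P_x^B:=\Lambda_xP_x=P_x-P_xB^*L_x^{-1}BP_x
\]
maps $\E$ into $\T_x$ and fixes $\T_x$ pointwise. It is therefore a projection
onto $\T_x$. Its norm is at most $K_B$, and it is self-adjoint whenever $P_x$ is.

\medskip
\noindent\textbf{Classical tools.}
Besides elementary calculus and operator theory, we use Banach's fixed point
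theorem and the qualitative inverse function theorem \cite{Lang}: if the
derivative of a $C^2$ map between Hilbert manifolds is an isomorphism at a point,
then the map restricts to a $C^2$ diffeomorphism between some neighborhoods of
that point and of its image.

\section{Geometry of \texorpdfstring{$\M^B$}{MB}}\label{sec:geometry}

\subsection{Straightening the Constraint}

Fix $x\in X$. For $u\in\T_x\M$ define
\[
 N(u):=R_x(u)-x-u\in\E,\qquad \Phi(u):=u+Q_xN(u)\in\T_x\M .
\]
Since $BQ_x=B$ and $Bx=c$, we have
\begin{equation}\label{eq:BPhi}
 B\Phi(u)=BR_x(u)-c .
\end{equation}

\begin{lemma}[Straightening]\label{lem:straight}
Let $U:=\{w\in\T_x\M\mid\|w\|<\epsilon/2\}$. For each $w\in U$, the equation
$\Phi(u)=w$ has exactly one solution $u=\varphi(w)$ with $\|u\|\le\epsilon$. The
maps $\varphi$ and $\Psi_x:=R_x\circ\varphi:U\to\M$ are $C^2$, and for all
$w\in U$,
\begin{gather}
 B\Psi_x(w)=c+Bw,\label{eq:straight}\\
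 \Psi_x(0)=x,\qquad D\Psi_x(0)=I,\qquad D^2\Psi_x(0)=\Lambda_x\ell_x,
 \label{eq:jet}\\
 \|D\Psi_x(w)\|\le3,\qquad \|D^2\Psi_x(w)\|\le\beta_D .\label{eq:Psibounds}
\end{gather}
\end{lemma}

\begin{proof}
We have $N(0)=0$, $DN(0)=0$, and $D^2N=D^2R_x$. On the ball $\|u\|\le\epsilon$ of
$\T_x\M$, the mean value inequality therefore gives
\begin{equation}\label{eq:N}
 \|DN(u)\|\le K_2\epsilon\le\frac1{2q},\qquad \|N(u)\|\le\frac{\epsilon}{2q}.
\end{equation}
So for $w\in U$, the map $u\mapsto w-Q_xN(u)$ is a $\frac12$-contraction of this
ball into its interior. Its unique fixed point is $\varphi(w)$, and
$\varphi(0)=0$. Now \eqref{eq:straight} is \eqref{eq:BPhi} at $u=\varphi(w)$.

On the ball, $\|D\Phi-I\|\le\frac12$, so $D\Phi$ has an inverse of norm at most
$2$. By uniqueness, the local $C^2$ inverse of $\Phi$ at the interior point
$\varphi(w)$ agrees with $\varphi$ near $w$. Hence $\varphi$ is $C^2$, with
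$\|D\varphi\|\le2$ and $D\varphi(0)=I$. Since $\|DR_x\|=\|I+DN\|\le\frac32$ on the
ball, the assertions on $\Psi_x(0)$ and $D\Psi_x$ follow.

Finally, $R_x=\Psi_x\circ\Phi$ near $\varphi(w)$. Differentiating twice and using
$D^2\Phi=Q_xD^2R_x$, we obtain, for $h,k\in\T_x\M$,
\begin{equation}\label{eq:key}
 D^2\Psi_x(w)[h,k]=\bigl(I-D\Psi_x(w)Q_x\bigr)\,
 D^2R_x(\varphi(w))\bigl[D\varphi(w)h,\,D\varphi(w)k\bigr].
\end{equation}
At $w=0$ the right-hand side is $\Lambda_x\ell_x(h,k)$. At any $w\in U$ its norm
is at most $(1+3q)K_2\cdot4\|h\|\|k\|$.
\end{proof}

\subsection{Manifold Structure and Retraction}

Restricting $\Psi_x$ to $\ker B$ now yields the geometric part of the main result.
Let
\[
 V_x^B:=\{v\in\T_x\mid\|v\|<\epsilon/2\},\qquad r:=\frac{\epsilon}{2K_P\|B\|}.
\]

\begin{theorem}[Uniform implicit retraction]\label{thm:retraction}
The set $\M^B$ is a $C^2$ embedded submanifold of $\M$, with $\T_x\M^B=\T_x$. For
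$x\in X$ and $v\in V_x^B$, equation \eqref{eq:implicit} has exactly one solution
$\delta=\delta_x(v)$ with $\|\delta\|\le r$. The map $\delta_x$ is $C^2$ and
vanishes at $0$, and
\[
 R_x^B(v):=R_x\bigl(v-P_xB^*\delta_x(v)\bigr)=\Psi_x(v).
\]
In particular, $R_x^B:V_x^B\to\M^B$ is a $C^2$ retraction, and
\begin{equation}\label{eq:RB}
 D^2R_x^B(0)=\Lambda_x\ell_x|_{\T_x\times\T_x},\qquad
 \|DR_x^B(v)\|\le3,\qquad \|D^2R_x^B(v)\|\le\beta_D .
\end{equation}
\end{theorem}

\begin{proof}
Since $D\Psi_x(0)=I$ and $\M$ is embedded, $\Psi_x$ is a $C^2$ diffeomorphism from
a neighborhood of $0$ in $\T_x\M$ onto a neighborhood of $x$ in $\M$. By
\eqref{eq:straight}, $\Psi_x(w)\in\M^B$ if and only if $w$ lies in the closed
subspace $\T_x$. So $\Psi_x^{-1}$ is a submanifold chart and $\T_x\M^B=\T_x$. This
applies to every $x\in\M^B$, with $X=\{x\}$.

Define $\delta_x(v):=L_x^{-1}BN(\varphi(v))$. This map is $C^2$, vanishes at $0$,
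and has norm at most $K_L\|B\|\epsilon/(2q)=r$ by \eqref{eq:N}. Moreover,
\[
 v-P_xB^*\delta_x(v)=v-Q_xN(\varphi(v))=\varphi(v).
\]
Thus $R_x^B(v)=\Psi_x(v)$. Then \eqref{eq:straight} gives \eqref{eq:implicit},
while \eqref{eq:jet} and \eqref{eq:Psibounds} give the retraction property and
\eqref{eq:RB}.

For uniqueness, let $\delta$ solve \eqref{eq:implicit} with $\|\delta\|\le r$, and
put $u:=v-P_xB^*\delta$. Then $\|u\|<\epsilon$ and $BN(u)=-Bu=L_x\delta$. Hence
$\Phi(u)=u+P_xB^*\delta=v$, so $u=\varphi(v)$ and
$\delta=L_x^{-1}BN(u)=\delta_x(v)$.
\end{proof}

\begin{remark}[Comparison of radii]\label{rem:radius}
The number $r$ is the one in the proof of \cite[Theorem 5.1]{PartI}. The radius
obtained there equals $\epsilon/(4qK_1)$, where $K_1\ge1$ is an assumed bound on
$\|DR_x\|$. Our radius $\epsilon/2$ is at least twice as large, and $K_1$ is not
needed. The bound of \cite[Theorem 5.3]{PartI} along rays is the special case
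$\frac{d^2}{dt^2}R_x^B(tv)=D^2R_x^B(tv)[v,v]$ of \eqref{eq:RB}.
\end{remark}

\section{Derivatives and Regularity of the Lifted Objective}\label{sec:derivatives}

Let $J_x^B:=J\circ R_x^B$, a $C^2$ function on $V_x^B$, and let
$H_x:=\hess J_x^B(0)$, a self-adjoint operator on $\T_x$. We abbreviate the
Riemannian gradient for the ambient metric by $\xi_x:=\grad J^B(x)$. It is the
vector in $\T_x$ with $(\xi_x,v)=(\grad J(x),v)$ for all $v\in\T_x$.

\begin{theorem}\label{thm:pullback}
For $x\in X$ we have $\grad J_x^B(0)=\xi_x$ and
\begin{equation}\label{eq:hess}
 (H_xh,k)=(\hess J(x)h,k)+\bigl(\grad J(x),\Lambda_x\ell_x(h,k)\bigr),
 \qquad h,k\in\T_x ,
\end{equation}
so that $J_x^B(v)=J(x)+(\xi_x,v)+\frac12(H_xv,v)+o(\|v\|^2)$. There is $\beta>0$
such that $\|\xi_x\|\le\beta$ and $\|\hess J_x^B(v)\|\le\beta$ for all $x\in X$
and $v\in V_x^B$. In particular, $\grad J_x^B$ is $\beta$-Lipschitz on $V_x^B$,
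and
\begin{equation}\label{eq:descent}
 \bigl|J_x^B(v)-J(x)-(\xi_x,v)\bigr|\le\frac\beta2\|v\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
With $y:=R_x^B(v)$, the chain rule gives
$DJ_x^B(v)[h]=(\grad J(y),DR_x^B(v)h)$ and
\[
 D^2J_x^B(v)[h,k]=\bigl(\hess J(y)DR_x^B(v)h,\,DR_x^B(v)k\bigr)
 +\bigl(\grad J(y),D^2R_x^B(v)[h,k]\bigr).
\]
At $v=0$ these are the stated formulas. By \eqref{eq:RB}, every such $y$ is within
distance $3\epsilon/2$ of the bounded set $X$. So $\|\grad J(y)\|$ and
$\|\hess J(y)\|$ have a common bound $K_J>0$, and we may take
$\beta:=(9+\beta_D)K_J$. The remaining assertions are the mean value inequality
and Taylor's formula on the ball $V_x^B$.
\end{proof}

\section{The Projection-Induced Metric and Its Gradient}\label{sec:metric}

Write $\Pi:=P_x^B$. Following \cite{PartI}, define
\[
 A_x:=\Pi\Pi^*|_{\T_x}:\T_x\to\T_x,\qquad G_x:=\Pi\Pi^*\grad J(x),\qquad
 \eta_x:=\|\Pi^*\grad J(x)\| .
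\]

\begin{theorem}\label{thm:metric}
For $x\in X$, the operator $A_x$ is self-adjoint with $I\le A_x\le K_B^2I$. Hence
$\widetilde g_x(u,v):=(A_x^{-1}u,v)$ is an inner product on $\T_x$, and
\begin{equation}\label{eq:equiv}
 K_B^{-1}\|v\|\le\|v\|_{\widetilde g_x}\le\|v\| .
\end{equation}
If $x\mapsto P_x$ is norm continuous, then $\widetilde g$ is a continuous strong
Riemannian metric on $\M^B$. The gradient of $J^B$ with respect to
$\widetilde g_x$ is $G_x$. It satisfies $\|G_x\|_{\widetilde g_x}=\eta_x$ and
\begin{equation}\label{eq:G}
 \|\xi_x\|\le\eta_x\le K_B\|\xi_x\|,\qquad
 \eta_x\le\|G_x\|\le K_B\eta_x,\qquad
 (\xi_x,G_x)=\eta_x^2\ge K_B^{-1}\|\xi_x\|\|G_x\| .
\end{equation}
\end{theorem}

\begin{proof}
Expanding both sides and using $\Pi^2=\Pi$, we find
\[
 W_x:=I+(\Pi-\Pi^*)^*(\Pi-\Pi^*)=\Pi\Pi^*+(I-\Pi)^*(I-\Pi).
\]
The first expression shows that $W_x$ is self-adjoint and $W_x\ge I$ on $\E$. The
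second shows that $W_x|_{\T_x}=A_x$. Together with $\|\Pi\|\le K_B$, this gives
the bounds on $A_x$ and \eqref{eq:equiv}. It also shows that $\widetilde g_x$ is
the restriction of the inner product $(W_x^{-1}\cdot,\cdot)$ of $\E$. The operator
$W_x^{-1}$ is built from $P_x$ and $B$ by sums, products, adjoints, and inverses,
so it is continuous in $x$ whenever $P_x$ is.

For $w\in\E$ and $v\in\T_x$ we have, as in \cite[Section 8.1]{PartI},
\begin{equation}\label{eq:riesz}
 \widetilde g_x(\Pi\Pi^*w,v)=(\Pi\Pi^*w,A_x^{-1}v)=(w,\Pi\Pi^*A_x^{-1}v)=(w,v).
\end{equation}
The choice $w=\grad J(x)$ shows that $G_x$ is the $\widetilde g_x$-gradient, that
is, $A_x^{-1}G_x=\xi_x$. Therefore
\[
 \|G_x\|_{\widetilde g_x}^2=(\xi_x,A_x\xi_x)=(\xi_x,G_x)=(\grad J(x),G_x)=\eta_x^2 .
\]
The bounds on $A_x$ now give the first part of \eqref{eq:G}, and \eqref{eq:equiv}
with $v=G_x$ gives the second. These two imply the third.
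\end{proof}

The angle constant $K_B^{-1}$ in \eqref{eq:G} improves the constant $K_B^{-2}$ of
\cite[Corollary 6.1]{PartI}.

\section{Algorithms I: Riemannian Line-Search Methods}\label{sec:ls}

From here on, Assumptions~\ref{as:inv} and~\ref{as:unif} both hold. We fix
$x^0\in\M^B$ and use the constants of the bounded set
$X:=\{x\in\M^B\mid J(x)\le J(x^0)\}$. Step lengths may be capped at any number
below $\epsilon/2$, which by Remark~\ref{rem:radius} includes all the caps allowed
in \cite{PartI}. A subscript $k$ on $\xi$, $G$, $\eta$, or $H$ stands for $x^k$.
The methods stop at a stationary point, so we consider runs with $\xi_k\ne0$ for
all $k$.

\subsection{Algorithm Design}

Choose $\bar\alpha\in(0,\epsilon/2)$ and $\tau,\mu\in(0,1)$. At $x^k$, take a unit
vector $d^k\in\T_{x^k}$ with $(\xi_k,d^k)\ge K_a\|\xi_k\|$, where $K_a>0$ is
fixed. By \eqref{eq:G}, the explicit choice $d^k=G_k/\|G_k\|$ is admissible with
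$K_a=K_B^{-1}$. Let $\alpha_k$ be the first of
$\bar\alpha,\tau\bar\alpha,\tau^2\bar\alpha,\dots$ that passes the Armijo test
\begin{equation}\label{eq:armijo}
 J_{x^k}^B(-\alpha d^k)\le J(x^k)-\mu\alpha(\xi_k,d^k),
\end{equation}
and set $x^{k+1}:=R_{x^k}^B(-\alpha_kd^k)$.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:ls}
The line-search iterates are well defined, lie in $X$, and satisfy
\begin{equation}\label{eq:decrease}
 J(x^k)-J(x^{k+1})\ge\mu K_a\|\xi_k\|
 \min\Bigl\{\bar\alpha,\ \frac{2\tau(1-\mu)K_a}{\beta}\|\xi_k\|\Bigr\}.
\end{equation}
Moreover, $\lim_{k\to\infty}\|\grad J^B(x^k)\|=0$.
\end{theorem}

\begin{proof}
Let $x^k\in X$. By \eqref{eq:descent}, every trial step
$\alpha\le2(1-\mu)K_a\|\xi_k\|/\beta$ passes \eqref{eq:armijo}. So the
backtracking stops, and $\alpha_k$ is at least the minimum in
\eqref{eq:decrease}. Then \eqref{eq:armijo} gives \eqref{eq:decrease} and
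$x^{k+1}\in X$. Since $J(x^k)$ decreases and is bounded below, the left-hand side
of \eqref{eq:decrease} tends to $0$, and hence so does $\|\xi_k\|$.
\end{proof}

\section{Algorithms II: Riemannian Trust-Region Methods}\label{sec:tr}

\subsection{Algorithm Design}

Choose $0<\Delta^0\le\bar\Delta<\epsilon/2$ and $\tilde r\in[0,\frac14)$. The
model at $x^k$ is $m_k(p):=J(x^k)+(\xi_k,p)+\frac12(H_kp,p)$ on $\T_{x^k}$. Take a
step $p^k\in\T_{x^k}$ with $\|p^k\|\le\Delta^k$ that achieves the Cauchy decrease
\begin{equation}\label{eq:cauchy}
 m_k(0)-m_k(p^k)\ge c_1\|\xi_k\|\min\bigl\{\Delta^k,\ \|\xi_k\|/\|H_k\|\bigr\},
\end{equation}
where $c_1>0$ is fixed and a quotient by zero is read as $+\infty$. Compute
\[
 \rho_k:=\frac{J(x^k)-J_{x^k}^B(p^k)}{m_k(0)-m_k(p^k)},\qquad
 \Delta^{k+1}:=
 \begin{cases}
  \Delta^k/4,&\rho_k<\frac14,\\
  \min\{2\Delta^k,\bar\Delta\},&\rho_k>\frac34\text{ and }\|p^k\|=\Delta^k,\\
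  \Delta^k,&\text{otherwise}.
 \end{cases}
\]
Set $x^{k+1}:=R_{x^k}^B(p^k)$ if $\rho_k>\tilde r$, and $x^{k+1}:=x^k$ otherwise.

\medskip
\noindent\textbf{The projection-induced CG--Steihaug step.}
The inner solver of \cite[Algorithm 5]{PartI} is the following. At an inner
iterate $p_j$, let $y_j$ be the $\widetilde g_{x^k}$-gradient of $m_k$, and let
$\nu_j:=Dm_k(p_j)[y_j]=\|y_j\|_{\widetilde g_{x^k}}^2$. Both are explicit: by
\eqref{eq:riesz}, $y_j=\Pi\Pi^*n_j$ and $\nu_j=(n_j,y_j)$ for any $n_j\in\E$ that
represents $Dm_k(p_j)$ on $\T_{x^k}$. Starting from $p_0=0$ and $d_0=-y_0=-G_k$,
iterate
\[
 p_{j+1}=p_j+\frac{\nu_j}{(H_kd_j,d_j)}\,d_j,\qquad
 d_{j+1}=-y_{j+1}+\frac{\nu_{j+1}}{\nu_j}\,d_j .
\]
If $(H_kd_j,d_j)\le0$, return the minimizer of $m_k$ among the two points where
the line $p_j+\mathbb Rd_j$ meets the sphere $\|p\|=\Delta^k$. Otherwise, if
$\|p_{j+1}\|\ge\Delta^k$, return the point where the segment $[p_j,p_{j+1}]$ meets
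that sphere. Otherwise, return $p_{j+1}$ if $\nu_{j+1}/\nu_0$ is at most a given
tolerance.

\begin{proposition}\label{prop:cg}
Let $x^k\in X$. Any step $p^k$ returned by this solver satisfies
\[
 m_k(0)-m_k(p^k)\ge\frac{\eta_k}{2K_B^2}
 \min\bigl\{\Delta^k,\ \eta_k/\|H_k\|\bigr\},
\]
and hence \eqref{eq:cauchy} with $c_1=1/(2K_B^2)$.
\end{proposition}

\begin{proof}
As long as the iteration runs, $Dm_k(p_j)[d_j]=-\nu_j<0$. This is clear for $j=0$.
If it holds for $j$, the choice of step length gives $Dm_k(p_{j+1})[d_j]=0$, and
so $Dm_k(p_{j+1})[d_{j+1}]=-\nu_{j+1}$.

Consequently each inner step, full or truncated, does at least as well as
minimizing $m_k$ over the part of the ray $\{p_j+td_j\mid t\ge0\}$ inside the
trust region. The model values thus never increase, and
$m_k(p^k)\le m_k(-te)$ for $e:=G_k/\|G_k\|$ and all $t\in[0,\Delta^k]$. By
\eqref{eq:G}, $(\xi_k,e)\ge s:=\eta_k/K_B$. With $t:=\min\{\Delta^k,s/\|H_k\|\}$
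we get
\[
 m_k(0)-m_k(p^k)\ge ts-\tfrac12t^2\|H_k\|\ge\tfrac12ts .
\]
Both claims follow, because $K_B\ge1$ and $\eta_k\ge\|\xi_k\|$.
\end{proof}

If $\Pi$ is replaced by the orthogonal projection onto $\T_{x^k}$ and $K_B$ by
$1$, the same proof gives $c_1=\frac12$ for the ordinary CG--Steihaug method.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:tr}
For any steps satisfying \eqref{eq:cauchy}, the trust-region iterates are well
defined, lie in $X$, and satisfy $\liminf_{k\to\infty}\|\grad J^B(x^k)\|=0$.
\end{theorem}

\begin{proof}
An accepted step has $\rho_k>0$ and so lowers $J$. By induction, $x^k\in X$ and
$p^k\in V_{x^k}^B$ for all $k$. Suppose that the lower limit is positive, so that
$\gamma:=\inf_k\|\xi_k\|>0$. From \eqref{eq:cauchy}, \eqref{eq:descent}, and
$\|H_k\|\le\beta$, we obtain
\[
 m_k(0)-m_k(p^k)\ge a\Delta^k,\qquad
 \bigl|J_{x^k}^B(p^k)-m_k(p^k)\bigr|\le\beta(\Delta^k)^2,
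\]
where $a:=c_1\gamma\min\{1,\gamma/(\beta\bar\Delta)\}$. Hence
$|\rho_k-1|\le\beta\Delta^k/a$. The radius is therefore reduced only when
$\Delta^k>3a/(4\beta)$, and so
$\Delta^k\ge\Delta_*:=\min\{\Delta^0,3a/(16\beta)\}$ for all $k$. It follows that
$\rho_k\ge\frac14$ infinitely often. Each such step is accepted and lowers $J$ by
at least $a\Delta_*/4$, which is impossible because $J$ is bounded below.
\end{proof}

\section{Conclusions}

The implicit retraction of \cite{PartI} is the restriction to $\ker B$ of a
retraction of $\M$ along which the constraint is exactly affine. From this point
of view, the manifold structure, the uniform radius, the regularity, and the
second-order formulas and bounds all come from Lemma~\ref{lem:straight}. Likewise,
the projection-induced metric is the restriction of an explicit inner product on
$\E$. Constructing both objects on the larger space and restricting afterwards
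leaves only the standard descent arguments for the convergence of the algorithms.

\end{document}
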